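# Node numbering and the fourth-order tensor nuclear norm of Internet traffic data: a numbering-free limit with the optimal rate

Claude

*Autonomous unpublished manuscript*

Fourth-order models for Internet traffic recovery apply the discrete Fourier transform along the origin and destination modes, although the nodes of a network are numbered arbitrarily. In this study, we determine what the resulting tensor nuclear norm (TNN) measures. For every fixed tensor with $N\ge4$ nodes, the TNN under a uniformly random numbering equals an explicit numbering-free norm, up to a relative root-mean-square error $CN^{-1/2}$. The constant is absolute, and the rate is optimal. No numbering exceeds this norm by more than a constant factor, whereas for some tensors the best numbering gains a factor of order $N$. The proof rests on an Efron–Stein inequality for permutations in which two nodes may share a label. Finally, when the same time slots are lost for all origin–destination pairs, we bound the variance over numberings of the recovery error of the convex spatio-temporal TNN model.

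**KEYWORDS** Internet traffic data recovery, $d$-th order TNN, random permutation, latent nuclear norm, Efron–Stein inequality

## 1 Introduction

Traffic measurements are often incomplete, and low-rank models are a standard tool for filling the gaps [1]. The T-product [2] led to the tensor nuclear norm (TNN) [3], which Qin et al. [4] extended to order $d$. Duan et al. [5] arrange the traffic between $N$ nodes, recorded $n_2$ times a day for $n_1$ days, as a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times N\times N}$. Their SVD-free method starts from the convex model

$$
\begin{aligned}
\min_{\mathcal Y}\quad&\|\mathcal Y\|_{*,L}+\frac{\alpha_1}2\|H\,\mathrm{Mat}_1(\mathcal Y)\|_F^2+\frac{\alpha_2}2\|K\,\mathrm{Mat}_2(\mathcal Y)\|_F^2+\gamma\|\mathcal Y\|_F^2\\
\text{s.t.}\quad&P_\Omega(\mathcal Y)=P_\Omega(\mathcal X).
\end{aligned}\tag{1}
$$

Here $\alpha_1,\alpha_2,\gamma>0$, $\mathrm{Mat}_k$ is the mode-$k$ unfolding, $H$ and $K$ are first-difference matrices, and $P_\Omega$ keeps the observed entries. In their experiments, $L$ is the normalized discrete Fourier transform (DFT) in the two node modes. This choice places the nodes on a cycle, in the order in which the dataset happens to list them.

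Slice order is known to affect the third-order TNN. Zheng et al. [6] studied this effect and proposed reordering the slices along a short Hamiltonian cycle. Ji et al. [7] showed that shuffling generically redistributes the Fourier energy, and they observed large losses in clustering accuracy. These works show that orderings differ, but they do not determine the TNN of a typical ordering.

The closest probabilistic result is due to Freedman and Lane [8]. For a randomly permuted scalar sequence with no dominant entry, they proved that the empirical distribution of the Fourier coefficients is asymptotically normal. Traffic tensors are matrix-valued, may be dominated by a few flows, and have two modes reordered by the same permutation. Concentration inequalities for double-indexed permutation statistics [9] address the last feature, but they control one coefficient at a time.

This leaves a basic question about Model (1): *which norm does it use when the numbering carries no information?*

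Let $\mathcal X^\sigma$ be the tensor renumbered by a uniformly random permutation $\sigma$. We construct an explicit numbering-free norm $\Gamma$ such that, for $N\ge4$ and every $\mathcal X\ne0$,

$$
\mathbb E\left(\frac{\|\mathcal X^\sigma\|_{*,L}}{N\,\Gamma(\mathcal X)}-1\right)^2\le\frac CN.\tag{2}
$$

The constant does not depend on $\mathcal X$, $n_1$, $n_2$ or $N$, and the order $1/N$ cannot be improved. We know of no earlier uniform estimate of this order, even for the $\ell_1$ norm of the DFT of a permuted vector. Once certain means are removed, $\Gamma$ is equivalent to a latent nuclear norm of four unfoldings, in which the DFT plays no role.

Section 2 collects the notation and proves a variance inequality for permutations. Section 3 defines $\Gamma$ and states the main theorem, which is proved in Section 4. Section 5 treats sharpness, tensors of other orders, and Model (1) under losses common to all origin–destination pairs. Section 6 concludes.

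## 2 Preliminary

Throughout, $N\ge4$, and nodes and labels belong to $\mathbb Z_N$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. Put $e(x)=\exp(-2\pi\mathrm ix)$ and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. For a function $g$ on $\mathbb T^2$, let
$$\Delta_yg(\theta)=g(\theta+y)+g(\theta-y)-2g(\theta).$$

For $\mathcal X\in\mathbb C^{n_1\times n_2\times N\times N}$ and $W\in\mathbb C^{N\times N}$, write $X_{ij}=\mathcal X(:,:,i,j)$ and $\mathcal X[W]=\sum_{i,j}W_{ij}X_{ij}$. A *numbering* is a permutation $\sigma$ of $\mathbb Z_N$, and a random numbering is always uniform. The entries of the random vectors $u,v\in\mathbb C^N$ are all independent and uniform on the unit circle.

**Definition 1** (Fourth-order TNN [4, 5]). Let $\mathcal X^\sigma$ have the slice $X_{ij}$ at position $(\sigma(i),\sigma(j))$. Its Fourier slices and its TNN are
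$$
\widehat X^\sigma_{ab}=\frac1N\sum_{i,j}e\Big(\frac{a\sigma(i)+b\sigma(j)}N\Big)X_{ij},\qquad
\|\mathcal X^\sigma\|_{*,L}=\sum_{a,b\in\mathbb Z_N}\|\widehat X^\sigma_{ab}\|_*.
$$

**Definition 2** (Latent nuclear norm, after [10]). For $S\subseteq\{3,4\}$, let $\mathrm{Mat}_{1S}$ be the unfolding whose rows are indexed by the modes $\{1\}\cup S$. Set
$$
\|\mathcal X\|_{\rm lat}=\min\Big\{\sum_S\|\mathrm{Mat}_{1S}(\mathcal X_S)\|_*:\ \sum_S\mathcal X_S=\mathcal X\Big\}.
$$

By the SVD, the unit ball of this norm is the convex hull of the *atoms*
$$A_{ij}=pq_{ij}^\top,\qquad A_{ij}=p_{ij}q^\top,\qquad A_{ij}=p_iq_j^\top,\qquad A_{ij}=p_jq_i^\top,$$
where the squared lengths of the $p$-vectors sum to one, and so do those of the $q$-vectors. Every atom satisfies $\sum_{i,j}\|A_{ij}\|_*^2=1$. Hence

$$
\sum_{i,j}\|X_{ij}\|_*^2\le\|\mathcal X\|_{\rm lat}^2.\tag{3}
$$

Unitary transforms in modes 3 and 4 preserve the latent norm, so (3) also holds for the transformed slices. We use the second-order noncommutative Khintchine inequality of Haagerup and Pisier [11, Theorem 3.6], which in this notation reads

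$$
c\|\mathcal X\|_{\rm lat}\le\mathbb E\|\mathcal X[uv^\top]\|_*\le\|\mathcal X\|_{\rm lat}.\tag{4}
$$

The Efron–Stein inequality [12] bounds a variance by resampling one independent coordinate at a time. The next theorem shows that the same procedure works at a random permutation, although resampling destroys injectivity. Let $\sigma^{i\to t}$ be the map that sends $i$ to $t$ and agrees with $\sigma$ elsewhere.

**Theorem 1.** For every function $T:(\mathbb Z_N)^N\to\mathbb R$,
$$
\operatorname{Var}_\sigma T(\sigma)\le3\,\mathbb E_\sigma\sum_i\operatorname{Var}_tT(\sigma^{i\to t}),
$$
where $t$ is uniform on $\mathbb Z_N$.

*Proof:* Fix a label $s$, and let $\tau_t$ transpose $s$ and $t$. The spectral gap of star transpositions [13] gives, for every real function $m$ on permutations,
$$
\operatorname{Var}m\le\frac12\sum_{t\ne s}\mathbb E\big(m(\sigma)-m(\tau_t\sigma)\big)^2.
$$
With $i=\sigma^{-1}(s)$, define
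$$m(\sigma)=\frac1N\sum_tT(\sigma^{i\to t}),\qquad r_t(\sigma)=T(\sigma^{i\to t})-m(\sigma).$$
Moving the node with label $s$ to label $t$ produces the same map from $\sigma$ as from $\tau_t\sigma$. Thus $m(\sigma)-m(\tau_t\sigma)=r_t(\tau_t\sigma)-r_t(\sigma)$, and $\operatorname{Var}m\le2\sum_{t\ne s}\mathbb Er_t^2$. Since $T=m+r_s$ on permutations,
$$
\operatorname{Var}T\le\tfrac32\operatorname{Var}m+3\mathbb Er_s^2\le3\sum_t\mathbb Er_t^2=3N\,\mathbb E\operatorname{Var}_tT\big(\sigma^{\sigma^{-1}(s)\to t}\big).
$$
Averaging over $s$ proves the theorem. ∎

## 3 Limit norm and main result

### 3.1 Construction of the limit norm

Call $\mathcal Z$ *centered* if $\sum_iZ_{ij}=0$ for all $j$, $\sum_jZ_{ij}=0$ for all $i$, and $\sum_iZ_{ii}=0$. Every tensor has a unique orthogonal decomposition

$$
X_{ij}=M+R_i+R'_j+\Big(\delta_{ij}-\frac1N\Big)G+Z_{ij},\tag{5}
$$

where $\sum_iR_i=\sum_jR'_j=0$ and $\mathcal Z$ is centered. The first four terms describe the mean traffic, the origin effects, the destination effects and the self-traffic effect.

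**Definition 3** (Limit norm). With the notation of (5),
$$
\Gamma(\mathcal X)=\|M\|_*+\|G\|_*+\mathbb E\Big\|\sum_iu_iR_i\Big\|_*+\mathbb E\Big\|\sum_jv_jR'_j\Big\|_*+\mathbb E\Big\|\sum_{i,j}u_iv_jZ_{ij}\Big\|_*.
$$

This is a norm, and $\Gamma(\mathcal X^\sigma)=\Gamma(\mathcal X)$ for every $\sigma$. Put $n=\min\{n_1,n_2\}$. Each term of $\Gamma$ is at most $\sqrt n$ times the Frobenius norm of the corresponding component in (5), so

$$
\Gamma(\mathcal X)\le\sqrt{5n}\,\|\mathcal X\|_F.\tag{6}
$$

### 3.2 Statement of the main result

The application to Model (1) requires more general functions of the slices. Call $\psi:\mathbb C^{n_1\times n_2}\to\mathbb R$ *admissible* if it is convex, $\psi(0)=0$, and $|\psi(A)-\psi(B)|\le\|A-B\|_*$. Define
$$
\Psi(\mathcal X)=\psi(NM)+N\psi(G)+N\,\mathbb E\psi\Big(\sum_iu_iR_i\Big)+N\,\mathbb E\psi\Big(\sum_jv_jR'_j\Big)+N^2\,\mathbb E\psi\Big(\frac{\mathcal Z[uv^\top]}N\Big).
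$$

**Theorem 2.** For $N\ge4$, every $\mathcal X\in\mathbb C^{n_1\times n_2\times N\times N}$ and every admissible $\psi$,
$$
\mathbb E_\sigma\Big(\sum_{a,b}\psi(\widehat X^\sigma_{ab})-\Psi(\mathcal X)\Big)^2\le CN\,\Gamma(\mathcal X)^2.
$$
In particular, $\psi=\|\cdot\|_*$ gives $\Psi=N\Gamma$ and hence (2).

**Remark 1.** By Chebyshev's inequality, all but a fraction $C/(\varepsilon^2N)$ of the numberings give a TNN within a factor $1\pm\varepsilon$ of $N\Gamma(\mathcal X)$. The exceptional numberings depend on $\mathcal X$. For centered tensors, (4) shows that $\Gamma$ is equivalent to $\|\cdot\|_{\rm lat}$. All four of its unfoldings separate days from times of day. The traffic matrix of [1], whose columns are the origin–destination pairs, is not among them.

## 4 Convergence analysis

Fix a centered tensor $\mathcal Z$ and an admissible $\phi$. For any $z\in(\mathbb Z_N)^N$, injective or not, put
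$$
T(z)=T_{\phi,\mathcal Z}(z)=\frac1{N^2}\sum_{a,b}\phi\Big(\sum_{i,j}e\Big(\frac{az_i+bz_j}N\Big)Z_{ij}\Big).
$$
The main step is the estimate

$$
\mathbb E_\sigma\big(T(\sigma)-\mathbb E\phi(\mathcal Z[uv^\top])\big)^2\le\frac CN\|\mathcal Z\|_{\rm lat}^2.\tag{7}
$$

Since $\phi(\lambda\,\cdot)/\lambda$ is admissible for $\lambda>0$, we assume $\|\mathcal Z\|_{\rm lat}=1$ in Propositions 1–4. We bound the variance first and then the bias.

**Proposition 1.** $\operatorname{Var}T(\sigma)\le C/N$.

*Proof:* Consider $g(\theta)=\phi(P(\theta))$ on $\mathbb T^2$, where
$$
P(\theta)=A_0+e(\theta_1)A_1+e(\theta_2)A_2+e(\theta_1+\theta_2)A_3,\qquad\delta=\sum_{l=1}^3\|A_l\|_*.
$$
The Lipschitz property gives $|\Delta_yg|\le C\delta|y|$. Convexity gives
$$
\Delta_yg\ge2\phi\big(P+\tfrac12\Delta_yP\big)-2\phi(P)\ge-C\delta|y|^2.
$$
Since $\int\Delta_yg=0$, we obtain $\int|\Delta_yg|\le C\delta|y|^2$, and therefore $\int|\Delta_yg|^2\le C\delta^2|y|^3$.

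Let $\hat g(h)$ be the coefficient of $e(h\cdot\theta)$ in $g$, and let $I_k=\{h\in\mathbb Z^2:2^k\le\|h\|_\infty<2^{k+1}\}$. The Fourier multiplier of $\Delta_y$ is $-4\sin^2(\pi h\cdot y)$. Parseval's identity with $y=(2^{-k-2},0)$ and $y=(0,2^{-k-2})$ yields

$$
\sum_{h\in I_k}|\hat g(h)|^2\le C\delta^2\,8^{-k}.\tag{8}
$$

In particular, the Fourier series of $g$ converges absolutely.

Now fix $\sigma$ and $i$. We have $T(\sigma^{i\to t})=N^{-2}\sum_{a,b}g_{ab}(at/N,bt/N)$, where $g_{ab}$ has the above form with
$$
A_1=\sum_{j\ne i}e\Big(\frac{b\sigma(j)}N\Big)Z_{ij},\qquad A_2=\sum_{j\ne i}e\Big(\frac{a\sigma(j)}N\Big)Z_{ji},\qquad A_3=Z_{ii}.
$$
Let $\delta_i^2$ be the average of the corresponding $\delta^2$ over $(a,b)$. Applying (3) to $\mathcal Z$ and to the two one-mode Fourier transforms of $\mathcal Z^\sigma$ gives $\sum_i\delta_i^2\le C$.

Expand $T(\sigma^{i\to t})=\sum_hT_h(t)$, where
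$$
T_h(t)=\frac1{N^2}\sum_{a,b}\hat g_{ab}(h)\,e\Big(\frac{(h_1a+h_2b)t}N\Big).
$$
The term $T_0$ is constant. For $h\ne0$, the nonempty fibers of $(a,b)\mapsto h_1a+h_2b\in\mathbb Z_N$ have $N\gcd(h_1,h_2,N)$ elements. Parseval's identity in $t$ and the Cauchy–Schwarz inequality on each fiber give
$$
\mathbb E_t|T_h|^2\le\frac{\gcd(h_1,h_2)}N\cdot\frac1{N^2}\sum_{a,b}|\hat g_{ab}(h)|^2.
$$
At most $C4^k/l^2$ points of $I_k$ have greatest common divisor $l$, and $l<2^{k+1}$. Thus $\sum_{h\in I_k}\gcd(h_1,h_2)\le C(k+1)4^k$. By the triangle inequality, Cauchy–Schwarz on each $I_k$, and (8),
$$
\big(\operatorname{Var}_tT(\sigma^{i\to t})\big)^{1/2}\le\frac{C\delta_i}{\sqrt N}\sum_{k\ge0}\big((k+1)4^k8^{-k}\big)^{1/2}\le\frac{C\delta_i}{\sqrt N}.
$$
Theorem 1 completes the proof. ∎

For a matrix $W$, let $W_\sigma$ have entries $W_{\sigma(i)\sigma(j)}$.

**Proposition 2.** If $x,y\in\mathbb C^N$ are unit vectors with disjoint supports, then $\mathbb E\|\mathcal Z[(xy^\top)_\sigma]\|_*\le C/N$.

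*Proof:* Let $V$ be the space of matrices with zero row sums, column sums and trace. Put $\Pi=I-\mathbf 1\mathbf 1^\top/N$, $x'=\Pi x$ and $y'=\Pi y$. The orthogonal projection of $xy^\top$ onto $V$ is
$$
W=x'y'^\top-\tau\Pi,\qquad\tau=\frac{x'^\top y'}{N-1}.
$$
As $\mathcal Z$ is centered, $\mathcal Z[(xy^\top)_\sigma]=\mathcal Z[W_\sigma]$. It therefore suffices to show $\mathbb E\|\mathcal A[W_\sigma]\|_*\le C/N$ for every atom $\mathcal A$.

For $A_{ij}=p_iq_j^\top$,
$$
\|\mathcal A[W_\sigma]\|_*\le\Big|\sum_ix'_{\sigma(i)}p_i\Big|\,\Big|\sum_jy'_{\sigma(j)}q_j\Big|+|\tau|.
$$
The permuted vector $x'$ has mean zero and covariance $|x'|^2\Pi/(N-1)$, and likewise for $y'$. So the expectation is at most $2/(N-1)$. The atoms $p_jq_i^\top$ are treated in the same way.

For the other atoms, use the standard decomposition $V=V_1\oplus V_2\oplus V_3$ into inequivalent irreducible representations of the symmetric group [14]. Here $V_1=\{\Pi\operatorname{Diag}(r)\Pi:\sum_sr_s=0\}$, while $V_2$ and $V_3$ consist of the symmetric and the antisymmetric matrices of $V$ with zero diagonal. Their dimensions are $N-1$, $N(N-3)/2$ and $(N-1)(N-2)/2$.

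Let $W^{(k)}$ be the component of $W$ in $V_k$. Clearly $\|W^{(k)}\|_F\le1$. Since $x_sy_s=0$ and the means of $x,y$ have modulus at most $N^{-1/2}$, we have $|\operatorname{diag}W|\le4N^{-1/2}$. The identity $\|\Pi\operatorname{Diag}(r)\Pi\|_F^2=(1-2/N)|r|^2$, valid when $\sum_sr_s=0$, then gives
$$
\|W^{(1)}\|_F^2=\frac N{N-2}|\operatorname{diag}W|^2\le\frac{32}N.
$$
By Schur's lemma, the second-moment operator of $W_\sigma$ acts on $V_k$ as the scalar $\|W^{(k)}\|_F^2/\dim V_k\le C/N^2$. For $A_{ij}=pq_{ij}^\top$, it follows that
$$
\mathbb E\|\mathcal A[W_\sigma]\|_*^2=\mathbb E\Big|\sum_{i,j}W_{\sigma(i)\sigma(j)}q_{ij}\Big|^2\le\frac C{N^2}.
$$
The same argument applies to $p_{ij}q^\top$. ∎

For a configuration $\Theta=(\theta_s)_{s\in\mathbb Z_N}$ of points in $\mathbb T^2$, define
$$
F(\Theta)=\mathbb E_\sigma\phi\big(\mathcal Z[(xy^\top)_\sigma]\big),\qquad x_s=e(\theta_{s,1}),\quad y_s=e(\theta_{s,2}).
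$$
The function $F$ is symmetric in the $N$ points. It has smooth lower supports that separate over the points.

**Proposition 3.** For each $\Theta$, there are smooth functions $\ell_s:\mathbb T^2\to\mathbb R$ and numbers $\beta_s$ such that $\ell_s(\theta_s)=0$, $\|\nabla^2\ell_s\|\le\beta_s$ everywhere, $\sum_s\beta_s\le C$, and
$$
F(\Theta')\ge F(\Theta)+\sum_s\ell_s(\theta'_s)\quad\text{for all }\Theta'.
$$

*Proof:* Let $B$ be a subgradient at $xy^\top$ of the convex function $W\mapsto\mathbb E\phi(\mathcal Z[W_\sigma])$, for the pairing $\operatorname{Re}\sum B_{st}W_{st}$. The Lipschitz property gives
$$
\Big|\sum_{s,t}B_{st}W_{st}\Big|\le\mathbb E\|\mathcal Z[W_\sigma]\|_*\quad\text{for all }W.
$$
Since $\mathcal Z$ is centered, $B\mathbf 1=0$. By Proposition 2, $\|P_SBP_{S^c}\|\le C/N$ for every coordinate projection $P_S$.

Let $B^\circ$ be the off-diagonal part of $B$. The decoupling identity $B^\circ=4\,\mathbb E_SP_SBP_{S^c}$, with $S$ a uniform random subset [15], gives $\|B^\circ\|\le C/N$. Also $\operatorname{diag}B=-B^\circ\mathbf 1$. Hence $\operatorname{diag}B$, $By$ and $B^\top x$ all have $\ell_1$ norm at most $C$.

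For $\zeta\in\mathbb T^2$, put $\xi_s=e(\zeta_1)-x_s$, $\eta_s=e(\zeta_2)-y_s$, and
$$
\ell_s(\zeta)=\operatorname{Re}\big[(By)_s\xi_s+(B^\top x)_s\eta_s+B_{ss}\xi_s\eta_s\big]-\tfrac12\|B^\circ\|\big(|\xi_s|^2+|\eta_s|^2\big).
$$
We may take $\beta_s=C(|(By)_s|+|(B^\top x)_s|+|B_{ss}|+\|B^\circ\|)$. Now evaluate $\xi_s,\eta_s$ at $\zeta=\theta'_s$. The claim follows from the subgradient inequality at $(x+\xi)(y+\eta)^\top$ and the bound $|\xi^\top B^\circ\eta|\le\frac12\|B^\circ\|(|\xi|^2+|\eta|^2)$. ∎

To bound the bias, we compare a lattice with an independent sample. A first-order estimate along an optimal matching would lose a factor $\sqrt{\log N}$ [16]. We avoid this loss through convexity and displacements of mean zero, an idea related to barycentric transport [17].

**Proposition 4.** $|\mathbb ET(\sigma)-\mathbb E\phi(\mathcal Z[uv^\top])|\le CN^{-1/2}$.

*Proof:* Let $\Theta$ consist of independent uniform points, and let $\Lambda_{ab}$ be the configuration $\lambda_s=(as/N,bs/N)$. Then

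$$
\mathbb ET(\sigma)=\frac1{N^2}\sum_{a,b}F(\Lambda_{ab}),\qquad\mathbb E\phi(\mathcal Z[uv^\top])=\mathbb EF(\Theta).\tag{9}
$$

*(a) Rounding to the lattice.* Let $f_1,f_2$ be a reduced basis of $\mathbb Z^2+\mathbb Z(a,b)/N$, with $|f_1|\le|f_2|=:w_{ab}$. Round a point $x_1f_1+x_2f_2$ by replacing each $x_l$ with $\lfloor x_l+U_l\rfloor$, where $U_1,U_2$ are independent and uniform on $[0,1]$. The displacement has mean zero and mean square at most $w_{ab}^2$. The procedure commutes with lattice translations. It is therefore defined on $\mathbb T^2$, where it sends the uniform measure to the empirical measure of $\Lambda_{ab}$.

The dual lattice is $\{h\in\mathbb Z^2:h_1a+h_2b\equiv0\bmod N\}$. Let $\mu_{ab}$ be its shortest nonzero length, and put $J=|\det(f_1,f_2)|$. In the plane, $\mu_{ab}=|f_1|/J$ and $|f_1||f_2|\le2J/\sqrt3$, so $w_{ab}\le2/\mu_{ab}$. A fixed $h\ne0$ belongs to the dual lattice for at most a fraction $|h|/N$ of the pairs $(a,b)$. Hence

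$$
\frac1{N^2}\sum_{a,b}w_{ab}^2\le\frac4{\sqrt N}+\sum_{0<|h|\le N^{1/4}}\frac4{N|h|}\le\frac C{\sqrt N}.\tag{10}
$$

*(b) Upper bound for $F(\Lambda_{ab})$.* The expected squared 2-Wasserstein distance between the empirical measure of $\Theta$ and the uniform measure is at most $CN^{-1/2}$ [18, Theorem 1]. By (a) and the triangle inequality, there are random vectors $\epsilon_s\in\mathbb R^2$ such that $(\lambda_s+\epsilon_s)_s$ is a rearrangement of $\Theta$ and
$$
\mathbb E\frac1N\sum_s|\epsilon_s|^2\le C(N^{-1/2}+w_{ab}^2).
$$
Independently choose a uniform $r\in\mathbb Z_N$ and a uniform sign $\iota$, and put $\epsilon'_s=\iota\epsilon_{\iota s+r}$. Each $\epsilon'_s$ has mean zero and satisfies the same mean-square bound. Moreover,
$$
\lambda_s+\epsilon'_s=\iota(\lambda_{\iota s+r}+\epsilon_{\iota s+r}-\lambda_r),
$$
so these points again rearrange an independent uniform sample. Proposition 3 at $\Lambda_{ab}$ and Taylor's formula give

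$$
\mathbb EF(\Theta)\ge F(\Lambda_{ab})-C(N^{-1/2}+w_{ab}^2).\tag{11}
$$

*(c) Lower bound for $F(\Lambda_{ab})$.* Fix $\Theta$, and take $\ell_s,\beta_s$ from Proposition 3 at $\Theta$. Maximize $\sum_s\int\rho_s\ell_s$ over functions $\rho_s\ge0$ with $\sum_s\rho_s=1$ and $\int\rho_s=1/N$. By Kantorovich duality [19, Theorem 5.10], there are constants $d_s$ such that
$$g:=\max_s(\ell_s+d_s)$$
equals $\ell_s+d_s$ almost everywhere on $\{\rho_s>0\}$. Consequently,
$$
\Delta_yg\ge-|y|^2\sum_s\beta_s\rho_s\quad\text{a.e.},\qquad\int\sum_s\beta_s\rho_s\le\frac CN.
$$

Let $\tilde g$ be the convolution of $g$ with a smooth probability density. Each second derivative of $\tilde g$ in a unit direction has integral zero, and its negative part has integral at most $C/N$. By polarization, all second partial derivatives have $L^1$ norm at most $C/N$. Periodicity gives the same bound for the first derivatives. On an edge of the unit square,
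$$\int_0^1|\partial_1\tilde g(x,1)|\,dx\le\|\partial_1\tilde g\|_{L^1}+\|\partial_1\partial_2\tilde g\|_{L^1},$$
and likewise for $\partial_2$. Thus $\tilde g$ has Hardy–Krause variation at most $C/N$.

The Koksma–Hlawka inequality [20] bounds the integration error by this variation times the star discrepancy $D^*(\Theta)$. Letting $\tilde g\to g$ uniformly and using $g(\theta_s)\ge d_s$, we get
$$
\sum_sN\int\rho_s\ell_s=N\int g-\sum_sd_s\ge N\int g-\sum_sg(\theta_s)\ge-CD^*(\Theta).
$$

Draw a point with density $N\rho_s$, round it as in (a), and call the result $\zeta_s$. Taylor's formula gives
$$\sum_s\mathbb E\ell_s(\zeta_s)\ge-C(D^*(\Theta)+w_{ab}^2).$$
The laws of the $\zeta_s$ average to the empirical measure of $\Lambda_{ab}$. After splitting mass equally among coinciding $\lambda_t$, the left side is $\sum_{s,t}p_{st}\ell_s(\lambda_t)$ for a doubly stochastic matrix $(p_{st})$. By Birkhoff's theorem, some permutation matrix does at least as well. Proposition 3 and the symmetry of $F$ now give

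$$
F(\Lambda_{ab})\ge F(\Theta)-C(D^*(\Theta)+w_{ab}^2).\tag{12}
$$

Finally, $\mathbb ED^*(\Theta)\le CN^{-1/2}$ [21]. Take expectations in (12) and combine (9)–(12). ∎

Propositions 1 and 4 prove (7).

*Proof of Theorem 2:* Put $\widehat R(a)=\sum_ie(a\sigma(i)/N)R_i$, and define $\widehat R'(b)$ similarly. For $a,b\ne0$,
$$
\widehat X^\sigma_{00}=NM,\quad\widehat X^\sigma_{a0}=\widehat R(a),\quad\widehat X^\sigma_{0b}=\widehat R'(b),\quad\widehat X^\sigma_{ab}=\widehat Z^\sigma_{ab}+\mathbf 1_{a+b=0}\,G.
$$
Since $\widehat Z^\sigma_{ab}=0$ when $a=0$ or $b=0$,

$$
\begin{aligned}
\sum_{a,b}\psi(\widehat X^\sigma_{ab})={}&\psi(NM)+\sum_{a\ne0}\psi(\widehat R(a))+\sum_{b\ne0}\psi(\widehat R'(b))+\sum_{a,b}\psi(\widehat Z^\sigma_{ab})\\
&+\sum_{a\ne0}\big[\psi(G+\widehat Z^\sigma_{a,-a})-\psi(\widehat Z^\sigma_{a,-a})\big].
\end{aligned}\tag{13}
$$

By (3), the last sum differs from $N\psi(G)$ by at most $\|G\|_*+2\sqrt N\|\mathcal Z\|_{\rm lat}$. The preceding sum equals $NT_{\phi,\mathcal Z}(\sigma)$ with $\phi=N\psi(\cdot/N)$. By (7), its $L^2$ distance from the last term of $\Psi$ is at most $C\sqrt N\|\mathcal Z\|_{\rm lat}$. By (4), both errors are at most $C\sqrt N\,\Gamma(\mathcal X)$.

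For the origin effects, use the centered tensor $Z^R_{ij}=\delta_{ij}R_i-(R_i+R_j)/N$. Its Fourier slice at $a,b\neq0$ is $\widehat R(a+b)/N$, and $\widehat R(0)=0$. Each nonzero residue is a sum of two nonzero residues in $N-2$ ways, so

$$
\sum_{a\ne0}\psi(\widehat R(a))=\frac{N^2}{N-2}\,T_{\psi,\mathcal Z^R}(\sigma).\tag{14}
$$

Let $\varrho=\mathbb E\|\sum_iu_iR_i\|_*$. Independence of $u$ and $v$, together with $\mathbb E|\sum_iu_i|\le\sqrt N$, gives
$$
\mathbb E\Big\|\mathcal Z^R[uv^\top]-\sum_iu_iv_iR_i\Big\|_*\le\frac{2\varrho}{\sqrt N}.
$$
The vector $(u_iv_i)_i$ has the law of $u$. Thus $\|\mathcal Z^R\|_{\rm lat}\le C\varrho$ by (4). Since $N\le N^2/(N-2)\le N+4$, estimate (7) shows that (14) is within $C\sqrt N\varrho$ of $N\mathbb E\psi(\sum_iu_iR_i)$ in $L^2$. The destination effects are treated identically. Adding the errors completes the proof. ∎

## 5 Sharpness and applications

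We first compare a typical numbering with the extreme ones.

**Theorem 3.** For all $n_1,n_2$ and $N\ge4$, the following hold.

1. Every tensor and every numbering satisfy $\Gamma(\mathcal X)/\sqrt5\le\|\mathcal X^\sigma\|_{*,L}\le CN\,\Gamma(\mathcal X)$.
2. Some real $\mathcal X\ne0$ satisfies $\|\mathcal X\|_{*,L}\le C\,\Gamma(\mathcal X)$.
3. Some real $\mathcal X\ne0$ satisfies $\mathbb P\big(\|\mathcal X^\sigma\|_{*,L}\le(1-c)N\Gamma(\mathcal X)\big)\ge1/N$.

*Proof:* By (3) and Cauchy–Schwarz, every tensor has TNN at most $N$ times its latent norm. Apply this to $\mathcal Z$, $\mathcal Z^R$ and $\mathcal Z^{R'}$ in (13) and (14) to obtain the upper bound in part 1.

For the lower bound, Fourier inversion writes $\mathcal X$ as a sum over $(a,b)$ of tensors with slices $W_{ij}\widehat X^\sigma_{ab}$, where $\|W\|_F=1$. Applying (6) to $W$ with $n=1$ shows that such a tensor has $\Gamma$-norm at most $\sqrt5\|\widehat X^\sigma_{ab}\|_*$. The triangle inequality finishes part 1.

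Fix a real matrix $A$ with $\|A\|_*=1$. For part 2, let $X_{ij}=\cos(2\pi(i+j)/N)A$. This tensor is centered and has TNN equal to $N$. By (3) and (4), $\Gamma(\mathcal X)\ge cN$.

For part 3, let $X_{ij}=r_iA$, where $r=(1,1,-2,0,\ldots,0)$. Then $\Gamma(\mathcal X)=\mathbb E|2+u_0+u_1|$, an absolute constant strictly greater than $2$. With probability at least $1/(N-1)$, the first three nodes receive labels $s+t,s-t,s$ for some $s,t$ with $2t\ne0$. On this event,
$$
\|\mathcal X^\sigma\|_{*,L}=\sum_a\big(2-2\cos(2\pi at/N)\big)=2N.\qquad∎
$$

**Remark 2.** By part 1 and (2), all but a fraction $C/N$ of the numberings are within a constant factor of the largest TNN. The best numbering can gain a factor of order $N$, and no more. Part 3 shows that (2) and the tail bound in Remark 1 have the optimal order in $N$. No other centering can help: for large $N$, half of the numberings in that example are close to $N\Gamma$, so the variance is at least $cN\Gamma^2$.

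The variance estimate extends to every order when the transformed modes are reordered independently. This includes the third-order TNN considered in [6, 7].

**Corollary 1.** Let $\mathcal X\in\mathbb C^{n_1\times\cdots\times n_d}$, with $d\ge3$ and $n_3,\ldots,n_d\ge4$. Let $S$ be its DFT-based TNN after independent uniform permutations of modes $3,\ldots,d$. Then
$$
\mathbb ES^2\le\prod_{k=3}^d\Big(1+\frac C{n_k}\Big)(\mathbb ES)^2.
$$

*Proof:* In the fourth-order setting, $\mathbb E\|\mathcal X^\sigma\|_{*,L}\ge cN\Gamma(\mathcal X)$. This follows from (2) for large $N$ and from Theorem 3 for bounded $N$. Taking $X_{ij}=X_i$ in (2) therefore proves the case $d=3$.

By Minkowski's inequality, the same moment bound holds for nonnegative combinations of third-order TNNs. For general $d$, the average of $S$ over the permutations of modes $3,\ldots,k-1$ is such a combination in mode $k$, once the later permutations are fixed. Apply the bound successively for $k=3,\ldots,d$. ∎

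We now return to Model (1). Suppose that $\Omega=\Omega_0\times\mathbb Z_N^2$, so that the same time slots are observed for every origin–destination pair. This includes the RowRandLoss scenario of [1, 5]. Let $\mathcal Y_\sigma$ be the minimizer and $V_0(\sigma)$ the optimal value for the data $\mathcal X^\sigma$.

**Theorem 4.** Let $N\ge4$, let $\mathcal X\ne0$ be real, and let $\Omega=\Omega_0\times\mathbb Z_N^2$. Put $\kappa^2=\min\{n_1,n_2\}\,(1+2(\alpha_1+\alpha_2)/\gamma)$. Then
$$
\operatorname{Var}V_0(\sigma)\le C\kappa^2N\|\mathcal X\|_F^2,\qquad
\operatorname{Var}\frac{\|\mathcal Y_\sigma-\mathcal X^\sigma\|_F^2}{\|\mathcal X\|_F^2}\le\frac{C\kappa^3\sqrt N}{\gamma\|\mathcal X\|_F}.
$$
In particular, the second variance is $O(N^{-1/2})$ if $n_1,n_2,\alpha_1,\alpha_2,\gamma$ are fixed and $\|\mathcal X\|_F/N$ is bounded away from zero.

*Proof:* The quadratic terms of (1) equal $\sum_{i,j}f(Y_{ij})$, where
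$$
f(Y)=\frac{\alpha_1}2\|HY\|_F^2+\frac{\alpha_2}2\|YK^\top\|_F^2+\gamma\|Y\|_F^2.
$$
For $t\ge0$, let $V_t(\sigma)$ be the optimal value after adding $t\|\mathcal Y-\mathcal X^\sigma\|_F^2$ to the objective. The problem is strongly convex and invariant under complex conjugation, so we may minimize over complex tensors.

Delete the TNN from this problem, and let $\mathcal X_t$ and $m_t$ be the minimizer and the minimum for the identity numbering. This quadratic problem treats all slices by the same rule. For a general numbering, its minimizer is therefore $\mathcal X_t^\sigma$ and its minimum is still $m_t$. Since $\mathcal X$ is feasible and $\|H\|,\|K\|\le2$,

$$
\sqrt n\,\|\mathcal X_t\|_F\le\kappa\|\mathcal X\|_F.\tag{15}
$$

A tensor $\mathcal X_t^\sigma+\mathcal D$ is feasible exactly when every Fourier slice of $\mathcal D$ vanishes on $\Omega_0$. Completing the square and applying Parseval's identity, we find
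$$
V_t(\sigma)=m_t+\sum_{a,b}\psi_t\big((\widehat X_t)^\sigma_{ab}\big),\qquad
\psi_t(A)=\min_{D|_{\Omega_0}=0}\big\{\|A+D\|_*+f(D)+t\|D\|_F^2\big\}.
$$
The function $\psi_t$ is admissible. Theorem 2, (6) and (15) give

$$
\operatorname{Var}V_t\le C\kappa^2N\|\mathcal X\|_F^2\quad\text{for all }t\ge0.\tag{16}
$$

Put $\mathcal E=\|\mathcal Y_\sigma-\mathcal X^\sigma\|_F^2$. Comparison with $D=0$ shows that the optimal $D$ in $\psi_0(A)$ satisfies
$$\|A+D\|_F\le\|A+D\|_*\le\|A\|_*\le\sqrt n\|A\|_F.$$
Thus $\|\mathcal Y_\sigma\|_F\le\kappa\|\mathcal X\|_F$ and $\mathcal E\le4\kappa^2\|\mathcal X\|_F^2$.

On the feasible set, the objective of (1) is at least $V_0+\gamma\|\mathcal Y-\mathcal Y_\sigma\|_F^2$. It follows that
$$
\frac{\gamma t}{\gamma+t}\,\mathcal E\le V_t-V_0\le t\,\mathcal E.
$$
For $t>0$, this gives $|\mathcal E-(V_t-V_0)/t|\le t\mathcal E/\gamma$. Together with (16),
$$
(\operatorname{Var}\mathcal E)^{1/2}\le\frac{C\kappa\sqrt N\|\mathcal X\|_F}t+\frac{4t\kappa^2\|\mathcal X\|_F^2}\gamma.
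$$
Minimizing over $t$ proves the second estimate. ∎

## 6 Conclusion

For a fixed traffic tensor and a uniformly random numbering of its $N\ge4$ nodes, the DFT-based fourth-order TNN agrees with the numbering-free norm $N\Gamma$ at the optimal relative rate $N^{-1/2}$. On centered tensors, $\Gamma$ is equivalent to a latent nuclear norm of four unfoldings. A substantially smaller TNN requires an exceptional numbering.

For losses common to all origin–destination pairs, the relative recovery error of the convex model also concentrates, under the scaling in Theorem 4. That theorem does not say that the recovered tensors agree across numberings. It also does not cover entrywise random losses, which couple the Fourier slices. The constants have not been optimized, so the bounds are not numerical predictions for the networks with 11 and 23 nodes used in [5].
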